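# Theory on Acceleration and Optimality of Overrelaxed Gibbs Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Overrelaxation modifies the Gibbs sampler by moving each variable to the opposite side of its conditional distribution. For Gaussian targets with bipartite interactions, it has long been known to reduce the number of sweeps to its square root. The method has been applied to non-Gaussian targets since the 1980s, but to our knowledge this speedup has not been proved for them. We prove it for every target whose negative log-density is a convex bipartite quadratic plus arbitrary convex single-site terms, including nonsmooth penalties and hard constraints. With an explicit schedule, relative entropy contracts by a factor $3/4$ every $\lceil 6\sqrt\kappa\rceil$ block updates, where $\kappa$ is the transport constant of the target. The rate is dimension-free and needs no warm start. It is also optimal target by target: Gibbs sampling needs $\Theta(\kappa)$ updates, and any sequence of target-preserving block updates needs $\Omega(\sqrt\kappa)$. We obtain accelerated mixing bounds for Bayesian probit regression, truncated Gaussians and convex lattice fields.

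## 1 Introduction

Gibbs sampling draws from a joint distribution by repeatedly resampling some variables given the others. Its main weakness is random-walk behavior. If the target is $\sqrt\kappa$ times wider than its conditionals, the sampler takes about $\kappa$ steps to cross it. *Overrelaxation* [1] tries to remove this behavior by making the new value of a variable negatively correlated with its old value. It preserves the target exactly and needs no momentum variable, time discretization or rejection step.

For a Gaussian target, the mean of the overrelaxed chain follows the successive over-relaxation iteration. Young's theory [2] then improves $\kappa$ to $\sqrt\kappa$ when the interactions are bipartite. Brown and Woch [3], Creutz [4] and Neal [5] extended the method to non-Gaussian targets and supported it with heuristics and experiments. For such targets the update is nonlinear, and the spectral argument is unavailable. This leaves a basic question: *does overrelaxation still give a square-root speedup when a high-dimensional target is far from Gaussian?*

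We answer it affirmatively for Young's bipartite class with arbitrary convex single-site potentials added. Our contributions are the following.

First, we prove an explicit, dimension-free contraction of relative entropy at the accelerated rate. The potentials need not be smooth or finite, and the chain may start from a single point.

Second, we determine how the rate depends on the update. A constant relaxation parameter loses at most a factor $O(\sqrt{\log 2\kappa})$ against our schedule. On every target in the class, the schedule takes the square root of the time that Gibbs sampling takes, up to universal constants. No other target-preserving block update does better.

Finally, we apply the result to standard models. For probit regression, the known linear dependence on the conditioning of the design becomes a square root. For a Gaussian times arbitrary log-concave single-site factors, bipartiteness is unnecessary, and we match the known matrix–vector query lower bound up to logarithms.

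## 2 Related Work

**Overrelaxation.** Adler [1] introduced the method for Gaussian conditionals. The version studied here maps each conditional to a Gaussian, applies Adler's step and maps back. It goes back to Brown and Woch [3]; see the discussion in [5]. Convergence rates for Gaussian targets were developed in [6, 7, 8].

**Mixing of Gibbs samplers.** Ascolani, Lavenant and Zanella [9] proved entropy contraction for random-scan Gibbs sampling under strong log-concavity, allowing separable convex terms. Ascolani and Zanella [10] treated probit data augmentation. Related results cover the proximal sampler [11, 12]. The number of sweeps in these bounds is linear in the relevant condition number.

**Accelerated sampling.** Lifting can improve mixing by at most a square root [13, 14]. Underdamped Langevin dynamics attains this in continuous time, in $L^2$ [15] and in entropy [16]. For smooth targets, a proximal bouncy particle sampler uses $\widetilde O(\sqrt\kappa\,d^{1/4})$ gradients from a warm start [17]. The Accelerated Gibbs sampler [18] adds momentum to coordinate updates. As far as we know, its rate guarantees concern relaxation times for Gaussian targets.

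The closest works are [8] and [9, 10], and our result differs in three ways. (1) The acceleration in [8] uses matrix polynomials and is specific to Gaussians. (2) The bounds in [9, 10] cover nonsmooth non-Gaussian targets but are not accelerated. (3) Our upper and lower bounds match on each individual target.

**Techniques.** We use the Wasserstein proximal envelope of relative entropy [19]. Trading distance for divergence by shifting the noise is the idea behind privacy amplification by iteration [20] and shifted composition [21]. Our main new step is a second-order version of that trade, which compares three consecutive iterates. Our schedule resembles the decreasing momentum of [22], and our lower bound adapts the path-length argument of Otto and Villani [23].

## 3 Overrelaxation in Bipartite Models

**Target.** The variables form two blocks $x\in\mathbb R^{d_1}$ and $y\in\mathbb R^{d_2}$, with joint law
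$$
\mu(dx,dy)\propto\exp\Big(x^\top By-\sum_i\Phi_i(x_i)-\sum_j\Psi_j(y_j)\Big)\,dx\,dy. \tag{1}
$$

**Assumption 3.1.** The density is normalizable and $\|B\|\le1$ in operator norm. Each function $\Phi_i(u)-u^2/2$ and $\Psi_j(u)-u^2/2$ is convex, takes values in $(-\infty,\infty]$, and is finite on a nondegenerate interval.

After rescaling coordinates, this covers every density proportional to $\exp(-\frac12v^\top Av-\sum_if_i(v_i))$ with convex $f_i$, where $A\succeq0$ has positive diagonal and a bipartite off-diagonal pattern.

**Conditionals.** For a value $v$ of one block, set $\theta(v)=Bv$ if it is the $y$-block and $\theta(v)=B^\top v$ otherwise. Given $v$, the other block has a product law $\nu_{\theta(v)}$. Each factor of $\nu_\theta$ has density proportional to $e^{\theta_iu-\Phi_i(u)}$ or $e^{\theta_iu-\Psi_i(u)}$.

Let $F_{i,\theta_i}$ be the distribution function of that factor, and let $\mathsf N$ be the standard normal distribution function. Define
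$$
Q(\theta,z)_i=F_{i,\theta_i}^{-1}(\mathsf N(z_i)).
$$
The map $Q(\theta,\cdot)$ is a bijection onto the interior of the support, and it sends $\mathcal N(0,I)$ to $\nu_\theta$. We use the same notation for both blocks.

**Sampling procedure.** The sequence $V_0,V_1,\ldots$ alternates between the blocks. Given $a_k\in[0,1]$, update $k$ solves $V_{k-1}=Q(\theta(V_k),Z_k)$ for $Z_k$. It then draws a fresh $\xi_k\sim\mathcal N(0,I)$ and sets
$$
V_{k+1}=Q\Big(\theta(V_k),\,-a_kZ_k+\sqrt{1-a_k^2}\,\xi_k\Big). \tag{2}
$$
This preserves $\mu$. The choice $a_k=0$ is a Gibbs update and does not use $V_{k-1}$. The choice $a_k=1$ moves each coordinate from conditional quantile $q$ to $1-q$. For Gaussian conditionals, (2) is Adler's update.

An update costs one product with $B$ or $B^\top$, plus one distribution function and one quantile evaluation per coordinate. We treat these scalar evaluations as exact.

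**Performance evaluation.** For a pair of blocks, $D(U,V)$ is the Kullback–Leibler divergence of its law from $\mu$. For one block, $D(V)$ is the divergence from the corresponding marginal of $\mu$, and $\mathcal W(V)$ is the 2-Wasserstein distance to that marginal.

The *transport constant* $\kappa\in[1,\infty]$ is the smallest number in this range such that
$$
\mathcal W(V)^2\le2\kappa D(V) \tag{3}
$$
for every law of either block. Statements involving $\kappa$ assume that it is finite. Whatever the potentials are,
$$
\kappa\le\frac1{1-\|B\|^2}; \tag{4}
$$
see Appendix B.8.

## 4 Main Results and Interpretations

A *cycle of length* $T\ge2$ consists of updates $k=0,\ldots,T-1$ with
$$
a_0=a_{T-1}=0,\qquad a_k=\frac{(T-k)(T-k+1)}{(T-k+2)(T-k+3)}\quad(1\le k\le T-2). \tag{5}
$$
It maps $V_0$ to $V_T$, which is the input to the next cycle.

**Theorem 4.1.** *Under Assumption 3.1, a cycle of length $T$ satisfies, for every initial law,*
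$$
D(V_T)\le\frac23D(V_0)+\frac{3\,\mathcal W(V_0)^2}{2T^2}\le\Big(\frac23+\frac{3\kappa}{T^2}\Big)D(V_0).
$$
*In particular, $D(V_T)\le\frac34D(V_0)$ whenever $T\ge6\sqrt\kappa$.*

The proof is in Appendix B.5. One initial Gibbs update removes any need for a warm start.

**Corollary 4.2.** *Start from any point $x_0$, and let $R^2=\mathbb E_\mu\|x-x_0\|^2$. For $0<\varepsilon<R^2/2$, overrelaxation produces a pair with divergence at most $\varepsilon$ from $\mu$ in*
$$
2+\lceil6\sqrt\kappa\rceil\,\Big\lceil4\log\frac{R^2}{2\varepsilon}\Big\rceil
$$
*updates. Any upper bound on $\kappa$ can be used in its place.*

We next examine the roles of the relaxation parameter, the update rule and non-Gaussianity.

### 4.1 The impact of the relaxation parameter

**A constant parameter is nearly as good as the schedule.** The classical algorithm uses the same $a$ in every update.

**Theorem 4.3.** *Let $a_k=1-\gamma$ for all $k\ge1$, where $\gamma\in(0,1]$. Put $n=\lceil2\kappa\rceil$ and*
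$$
\tau=6\gamma n+\frac{12(3+\log n)}{\gamma}.
$$
*For every law of $(V_0,V_1)$ and every $k\ge0$,*
$$
D(V_k,V_{k+1})\le2^{-\lfloor k/(2\tau)\rfloor}D(V_0,V_1).
$$
*The choice $\gamma=\sqrt{(\log n)/n}$ gives $\tau=O(\sqrt{\kappa\log2\kappa})$.*

The first term of $\tau$ reflects the return of random-walk behavior when too much noise is added. The second reflects that pure reflections are invertible, and so cannot reduce the joint divergence.

### 4.2 The impact of the update rule

**Overrelaxation is optimal on every target.** A *block update* is any Markov kernel that preserves $\mu$ and leaves one block unchanged. It may be nonreversible and may depend arbitrarily on $\mu$.

Call a sequence of updates *halving* if it reduces the joint divergence by a factor of at least two for every initial law. Let $T_{\rm Gibbs}$, $T_{\rm OR}$ and $T_{\rm opt}$ be the shortest lengths of halving sequences made of Gibbs updates, updates (2) and arbitrary block updates, respectively.

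**Theorem 4.4.** *Under Assumption 3.1,*
$$
\frac\kappa{12}\le T_{\rm Gibbs}\le4\kappa,\qquad \frac{\sqrt\kappa}7\le T_{\rm opt}\le T_{\rm OR}\le22\sqrt\kappa.
$$
*Hence $T_{\rm OR}$ and $T_{\rm opt}$ both equal $\sqrt{T_{\rm Gibbs}}$ up to universal constants.*

The comparison is with the actual halving time of Gibbs sampling. It therefore holds even when the potentials make $\kappa$ much smaller than the bound (4).

### 4.3 The impact of non-Gaussianity

**Convex single-site terms cost only a constant.** When the conditionals are Gaussian with unit variance, $Q(\theta,z)=\theta+z$. In general, $Q$ can be far from linear. However, Lemma A.1 shows that
$$
0\le\partial_\theta Q\le\partial_zQ\le1
$$
in each coordinate. Thus, wherever a potential weakens the response to $z$, it weakens the response to the other block at least as much. This gives
$$
\|Q(\theta+u,z+w)-Q(\theta,z)\|^2\le\|u+w\|^2+\|w\|^2. \tag{6}
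$$

The right side has exactly the Gaussian cross term $2\langle u,w\rangle$. Overrelaxation reverses the sign of $w$, so this term cancels between the previous iterate and the next one. The remaining $\|w\|^2$ terms are controlled by the entropy that the added noise removes.

## 5 Implications on Bayesian Inference and Random Fields

### 5.1 Probit data augmentation can be accelerated

Consider probit regression with design matrix $X$, prior $\beta\sim\mathcal N(0,\Sigma)$ with $\Sigma\succ0$, and labels $b_i\in\{-1,1\}$. The Albert–Chib sampler [24] alternates between $\beta$ and latent variables $x$ under the density proportional to
$$
\exp\Big(-\tfrac12\beta^\top\Sigma^{-1}\beta-\tfrac12\|x-X\beta\|^2\Big)\prod_i\mathbf 1\{b_ix_i>0\}.
$$
Let $\lambda=\|X\Sigma X^\top\|$. The known bound is $O((1+\lambda)\log(D_0/\varepsilon))$ sweeps from initial divergence $D_0$ [10].

**Corollary 5.1.** *For every design and all labels, each overrelaxed Albert–Chib cycle of length $\lceil6\sqrt{1+\lambda}\rceil$ contracts the divergence by a factor $3/4$.*

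An overrelaxed sweep has the same order of cost as an ordinary one. It needs only the same linear algebra, together with $\mathsf N$ and $\mathsf N^{-1}$.

### 5.2 Gaussians with convex single-site terms need no bipartite structure

Let
$$
\pi(dx)\propto\exp\Big(-\tfrac12x^\top Ax-\sum_if_i(x_i)\Big)dx,\qquad 0\preceq A\preceq LI,
$$
where the $f_i$ are convex and may take the value $+\infty$. Suppose that $\pi$ is $m$-strongly log-concave, with $0<m\le L$. Examples include box-truncated Gaussians, elastic-net posteriors and Gaussian process posteriors with log-concave likelihoods. A standard Gaussian auxiliary variable (see, e.g., [25]) puts $\pi$ in the form (1).

**Corollary 5.2.** *Given $x_0$, $R^2\ge\mathbb E_\pi\|x-x_0\|^2$ and $\varepsilon\in(0,1)$, set $\Lambda=\log\frac{2L(1+LR^2)}{m\varepsilon}$.*

*(a) Given $B$ with $BB^\top=I-A/(2L)$, divergence $\varepsilon$ from $\pi$ is reached in $O(\sqrt{L/m}\,\Lambda)$ updates.*

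*(b) If $A$ is available only through matrix–vector products, total variation distance $\varepsilon$ is reached with $O(\sqrt{L/m}\,\Lambda^2)$ products.*

Even Gaussian sampling in dimension $d$ requires $\widetilde\Omega(\min\{\sqrt{L/m}\log d,\,d\})$ such queries [26]. Part (b) is therefore optimal up to logarithms in high dimension.

### 5.3 Convex lattice fields relax in linear time

On the box $\{1,\ldots,N\}^p$, with $N\ge2$ and zero boundary values, consider the energy
$$
\frac12\sum_{u\sim v}(\phi_u-\phi_v)^2+\sum_vf_v(\phi_v),
$$
where the $f_v$ are convex. This includes quartic potentials and fields above a hard wall.

**Corollary 5.3.** *Each checkerboard cycle of length $3(N+1)$ contracts the divergence by a factor $3/4$, uniformly in $p$ and in the potentials.*

## 6 Conclusions

We proved that overrelaxation attains the optimal square-root speedup of Gibbs sampling for convex bipartite quadratics with arbitrary convex single-site terms. The guarantee is in relative entropy, and its rate does not depend on dimension or smoothness.

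The proof uses the bilinear interaction in (1), so it does not cover general log-concave targets. It also does not cover Neal's variant based on finitely many order statistics. Whether the factor $\sqrt{\log2\kappa}$ in Theorem 4.3 is necessary remains open.

## References

Entries marked † are cited from memory for context. No proof depends on them.

1. S. L. Adler. Over-relaxation method for the Monte Carlo evaluation of the partition function for multiquadratic actions. *Phys. Rev. D*, 1981.
2. D. Young. Iterative methods for solving partial difference equations of elliptic type. *Trans. AMS*, 1954.
3. F. R. Brown and T. J. Woch. Overrelaxed heat-bath and Metropolis algorithms for accelerating pure gauge Monte Carlo calculations. *Phys. Rev. Lett.*, 1987.
4. M. Creutz. Overrelaxation and Monte Carlo simulation. *Phys. Rev. D*, 1987.
5. R. M. Neal. Suppressing random walks in Markov chain Monte Carlo using ordered overrelaxation. In *Learning in Graphical Models*, 1998.
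6. J. Goodman and A. D. Sokal. Multigrid Monte Carlo method: conceptual foundations. *Phys. Rev. D*, 1989.
7. P. Barone and A. Frigessi. Improving stochastic relaxation for Gaussian random fields. *Probab. Eng. Inf. Sci.*, 1990.
8. C. Fox and A. Parker. Accelerated Gibbs sampling of normal distributions using matrix splittings and polynomials. *Bernoulli*, 2017.
9. F. Ascolani, H. Lavenant and G. Zanella. Entropy contraction of the Gibbs sampler under log-concavity. Preprint, 2024.
10. F. Ascolani and G. Zanella. Mixing times of data-augmentation Gibbs samplers for high-dimensional probit regression. Preprint, 2025.
11. Y. T. Lee, R. Shen and K. Tian. Structured logconcave sampling with a restricted Gaussian oracle. *COLT*, 2021.
12. Y. Chen, S. Chewi, A. Salim and A. Wibisono. Improved analysis for a proximal algorithm for sampling. *COLT*, 2022.
13. F. Chen, L. Lovász and I. Pak. Lifting Markov chains to speed up mixing. *STOC*, 1999.
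14. A. Eberle and F. Lörler. Non-reversible lifts of reversible diffusion processes and relaxation times. *Probab. Theory Relat. Fields*, 2024.
15. Y. Cao, J. Lu and L. Wang. On explicit $L^2$-convergence rate estimate for underdamped Langevin dynamics. *Arch. Ration. Mech. Anal.*, 2023.
16. † J. Lu. A sharp hypocoercive entropy decay estimate for underdamped Langevin dynamics. Preprint, 2026.
17. † F. Chen, S. Chewi, J. Lu and M. S. Zhang. Accelerated high-accuracy sampling from a warm start via the proximal bouncy particle sampler. Preprint, 2026.
18. Accelerated Gibbs: a dimension-free ballistic sampler for conditionally-conjugate models. arXiv:2612.45195.
19. R. Jordan, D. Kinderlehrer and F. Otto. The variational formulation of the Fokker–Planck equation. *SIAM J. Math. Anal.*, 1998.
20. V. Feldman, I. Mironov, K. Talwar and A. Thakurta. Privacy amplification by iteration. *FOCS*, 2018.
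21. J. M. Altschuler and S. Chewi. Shifted composition I: Harnack and reverse transport inequalities. Preprint, 2023.
22. D. Kim and J. A. Fessler. Optimizing the efficiency of first-order methods for decreasing the gradient of smooth convex functions. *J. Optim. Theory Appl.*, 2021.
23. F. Otto and C. Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *J. Funct. Anal.*, 2000.
24. J. H. Albert and S. Chib. Bayesian analysis of binary and polychotomous response data. *JASA*, 1993.
25. J. Martens and I. Sutskever. Parallelizable sampling of Markov random fields. *AISTATS*, 2010.
26. S. Chewi, J. de Dios Pont, J. Li, C. Lu and S. Narayanan. Query lower bounds for log-concave sampling. *FOCS*, 2023.
27. M. Talagrand. Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.*, 1996.
28. L. Gross. Logarithmic Sobolev inequalities. *Amer. J. Math.*, 1975.
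29. S. G. Bobkov and M. Ledoux. From Brunn–Minkowski to Brascamp–Lieb and to logarithmic Sobolev inequalities. *Geom. Funct. Anal.*, 2000.
30. L. A. Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. *Comm. Math. Phys.*, 2000.
31. S. Chatterjee. Fluctuations of eigenvalues and second order Poincaré inequalities. *Probab. Theory Relat. Fields*, 2009.

## A Useful Lemmas

We use the chain rule, convexity and data processing for KL divergence, along with three standard facts. Write $\mathcal N=\mathcal N(0,I)$.

- **(F1)** Every law $\rho$ has a coupling $Z\sim\rho$, $G\sim\mathcal N$ with $\mathbb E\|Z-G\|^2\le2\,\mathrm{KL}(\rho\|\mathcal N)$ [27]. The coordinate-by-coordinate quantile coupling achieves this, so the coupling can be chosen measurably in $\rho$.
- **(F2)** If $\xi\sim\mathcal N$ is independent of $Z$ and $a\in[0,1]$, then $\mathrm{KL}(-aZ+\sqrt{1-a^2}\,\xi\,\|\,\mathcal N)\le a^2\,\mathrm{KL}(Z\|\mathcal N)$. This is the entropy decay implied by the Gaussian log-Sobolev inequality [28].
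- **(F3)** If $\pi$ is $m$-strongly log-concave, possibly on a convex subset, then $W_2^2(\rho,\pi)\le\frac2m\mathrm{KL}(\rho\|\pi)$ and $\mathrm{KL}(\rho\|\pi)\le\frac1{2m}\mathbb E_\rho\|\nabla\log\frac{d\rho}{d\pi}\|^2$ [29]. This is used only in Appendix B.8.

For a random block $V$ and $s>0$, define the envelope
$$
M_V(s)=\inf_{\widetilde V}\Big\{D(\widetilde V)+\frac{\mathbb E\|V-\widetilde V\|^2}{2s}\Big\},\qquad M_V(0)=D(V).
$$
The infimum is over all laws of $\widetilde V$ and all couplings with $V$. By definition, $M_V(s)$ is nonincreasing in $s$, and $sM_V(s)$ is nondecreasing. Taking $\widetilde V=V$, or giving $\widetilde V$ the target marginal, yields
$$
0\le M_V(s)\le D(V),\qquad M_V(s)\le\frac{\mathcal W(V)^2}{2s}\le\frac\kappa sD(V). \tag{7}
$$
Along the chain, write
$$
H_k=D(V_k),\qquad J_k=D(V_{k-1},V_k),\qquad K_k=J_k-H_k,\qquad M_k=M_{V_k}.
$$
We assume $J_1<\infty$, since otherwise Theorems 4.1 and 4.3 are trivial.

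**Lemma A.1.** *Each coordinate of $Q$ is continuously differentiable and satisfies $0\le\partial_\theta Q\le\partial_zQ\le1$. Consequently, (6) holds and*
$$
\mathrm{KL}(\nu_\theta\|\nu_{\theta'})\le\tfrac12\|\theta-\theta'\|^2. \tag{8}
$$

The bound $\partial_zQ\le1$ is the scalar case of Caffarelli's theorem [30]. The derivative $\partial_\theta Q$ is a Stein kernel, and the middle inequality can also be derived from the Gaussian interpolation formula in [31]. We give a direct proof.

**Lemma A.2.** *For $k\ge1$, $J_{k+1}\le H_k+a_k^2K_k=J_k-(1-a_k^2)K_k$.*

**Lemma A.3.** *Let $V,\widetilde V$ be random values of the same block, and put $\Delta=\theta(V)-\theta(\widetilde V)$. Let $G\sim\mathcal N$ be independent of $(V,\widetilde V)$, and let $U=Q(\theta(V),G+\delta)$, where $\delta$ may depend on everything. If $\Delta$ and $\delta$ are square integrable, then for $s>0$,*
$$
M_U(s)\le D(\widetilde V)+\frac{\mathbb E\|\Delta\|^2+2\mathbb E\langle\Delta,\delta\rangle}{2(s+1)}+\frac{\mathbb E\|\delta\|^2}{s}. \tag{9}
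$$
*If $U$ is a Gibbs draw given $V$, then*
$$
M_U(s)\le M_V(s+1)\qquad\text{for all }s\ge0. \tag{10}
$$

**Lemma A.4.** *Let $(U,V)$ be the two blocks, in either order, with $J=D(U,V)<\infty$. Put $K=J-D(V)$.*

*(a) For any coupling of $\widetilde V$ with $V$, one can write $U=Q(\theta(V),G+\delta)$, where $G\sim\mathcal N$ is independent of $(V,\widetilde V)$ and $\mathbb E\|\delta\|^2\le2K$.*

*(b) For $s>0$, $M_U(s)\le M_V(s)+J\big((s+1)^{-1/2}+2/s\big)$.*

*(c) $D(U)\le M_V(1/2)+2K$.*

**Lemma A.5 (three-point inequality).** *Let $k\ge1$, $a=a_k$ and $s_+,s_->0$. Put $t_\pm=s_\pm+1$ and $\bar s=(t_++at_-)/(1+a)$. Then*
$$
t_+M_{k+1}(s_+)+at_-M_{k-1}(s_-)\le(t_++at_-)M_k(\bar s)+2K_k\Big(\frac{a^2t_+}{s_+}+\frac{at_-}{s_-}\Big).
$$

## B Proofs

### B.1 Proof of Lemma A.1

Fix one coordinate. Its density $p_\theta$ is positive and continuous on an open interval that does not depend on $\theta$. Let $\varphi$ be the standard normal density, let $x=Q(\theta,z)$, and let $\bar x$ be the mean of $p_\theta$.

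The implicit function theorem, applied to $F_\theta(x)=\mathsf N(z)$, shows that $Q$ is $C^1$. Since $\partial_\theta p_\theta(u)=(u-\bar x)p_\theta(u)$, it gives
$$
\partial_zQ=\frac{\varphi(z)}{p_\theta(x)},\qquad
\partial_\theta Q=\frac{\int_x^\infty(u-\bar x)p_\theta(u)\,du}{p_\theta(x)}=\frac{\operatorname{Cov}(Q(\theta,G),\mathbf 1_{G>z})}{p_\theta(x)},
$$
where $G$ is standard normal.

The densities $p_\theta(u)$ and $\varphi(u-x+z)$ put equal mass to the left of $x$, and equal mass to the right. Their ratio $p_\theta(u)/\varphi(u-x+z)$ is therefore at least one at some point on each side. The ratio is log-concave by Assumption 3.1, so it is at least one at $x$. Hence $0<\partial_zQ\le1$.

It follows that both $Q(\theta,g)$ and $g-Q(\theta,g)$ are nondecreasing in $g$. Nondecreasing functions of one random variable have nonnegative covariance, so
$$
0\le\operatorname{Cov}(Q(\theta,G),\mathbf 1_{G>z})\le\operatorname{Cov}(G,\mathbf 1_{G>z})=\varphi(z).
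$$
This proves $0\le\partial_\theta Q\le\partial_zQ$.

Integrating along a segment gives numbers $0\le\alpha\le\beta\le1$ such that
$$
Q(\theta+u,z+w)-Q(\theta,z)=\alpha u+\beta w=\alpha(u+w)+(\beta-\alpha)w.
$$
This is a convex combination of $u+w$, $w$ and $0$. Its square is at most $(u+w)^2+w^2$, and summing over coordinates proves (6).

Finally, $p_\theta$ is a 1-Lipschitz image of a standard normal, so its variance is at most one. The log-partition function of $\nu_\theta$ therefore has Hessian at most $I$. The divergence in (8) is a Bregman divergence of that function, which proves (8). ∎

### B.2 Proofs of Lemmas A.2 and A.3

*Lemma A.2.* By the chain rule and the invertibility of $Q(\theta,\cdot)$,
$$
K_k=\mathbb E\,\mathrm{KL}(\mathrm{Law}(Z_k\mid V_k)\,\|\,\mathcal N).
$$
The same formula gives $J_{k+1}-H_k$ when $Z_k$ is replaced by $-a_kZ_k+\sqrt{1-a_k^2}\,\xi_k$. Apply (F2) conditionally on $V_k$. ∎

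*Lemma A.3.* Define
$$
\widetilde U=Q\Big(\theta(\widetilde V)+\frac\Delta{s+1},\,G\Big).
$$
Given $(V,\widetilde V)$, its law is $\nu_{\theta(\widetilde V)+\Delta/(s+1)}$. Data processing, the chain rule, convexity and (8) give
$$
D(\widetilde U)\le D(\widetilde U,\widetilde V)\le D(\widetilde V)+\frac{\mathbb E\|\Delta\|^2}{2(s+1)^2}. \tag{11}
$$
The first arguments of $Q$ in $U$ and $\widetilde U$ differ by $s\Delta/(s+1)$. By (6),
$$
\frac{\|U-\widetilde U\|^2}{2s}\le\frac{s\|\Delta\|^2}{2(s+1)^2}+\frac{\langle\Delta,\delta\rangle}{s+1}+\frac{\|\delta\|^2}s.
$$
Taking expectations and adding (11) proves (9).

For a Gibbs draw, take $\delta=0$. Since $\|B\|\le1$, we have $\|\Delta\|\le\|V-\widetilde V\|$. Minimizing over $\widetilde V$ proves (10) for $s>0$. For $s=0$ we have $\widetilde U=U$, and (11) suffices. ∎

### B.3 Proof of Lemma A.4

(a) Write $U=Q(\theta(V),Z)$. Conditionally on $V$, couple $Z$ with $G\sim\mathcal N$ by (F1), and put $\delta=Z-G$. The chain rule gives $\mathbb E\|\delta\|^2\le2K$. Draw $\widetilde V$ independently of $(Z,G)$ given $V$. Then $G$ has law $\mathcal N$ conditionally on $(V,\widetilde V)$.

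(b) Choose $\widetilde V$ within $\eta$ of the infimum defining $M_V(s+1)$. By (7), $\mathbb E\|\Delta\|^2\le2(s+1)(D(V)+\eta)$. With $\delta$ from (a), the Cauchy–Schwarz inequality gives
$$
\frac{\mathbb E\langle\Delta,\delta\rangle}{s+1}\le\frac{2\sqrt{(D(V)+\eta)K}}{\sqrt{s+1}}\le\frac{J+\eta}{\sqrt{s+1}}.
$$
Substitute this in (9) and let $\eta\to0$. Then use $K\le J$ and $M_V(s+1)\le M_V(s)$.

(c) Let $\rho=\mathrm{Law}(U\mid V)$, $\theta=\theta(V)$ and $\widetilde\theta=\theta(\widetilde V)$. Let $e$ be the mean of $\rho$ minus the mean of $\nu_\theta$. By (F1) and $\partial_zQ\le1$, we have $\|e\|^2\le2\,\mathrm{KL}(\rho\|\nu_\theta)$.

The function $\log(d\nu_\theta/d\nu_{\widetilde\theta})$ is affine with gradient $\Delta$. Hence, by (8),
$$
\mathrm{KL}(\rho\|\nu_{\widetilde\theta})=\mathrm{KL}(\rho\|\nu_\theta)+\mathrm{KL}(\nu_\theta\|\nu_{\widetilde\theta})+\langle\Delta,e\rangle\le2\,\mathrm{KL}(\rho\|\nu_\theta)+\|\Delta\|^2.
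$$
Take $\widetilde V$ independent of $U$ given $V$. The chain rule and convexity yield
$$
D(U)\le D(U,\widetilde V)\le D(\widetilde V)+2K+\mathbb E\|V-\widetilde V\|^2.
$$
Minimize over $\widetilde V$. ∎

### B.4 Proof of Lemma A.5

Fix $\widetilde V$ coupled with $V_k$, with $D(\widetilde V)$ and $\mathbb E\|V_k-\widetilde V\|^2$ finite. Lemma A.4(a) gives $Z_k=G+\delta$ with $\mathbb E\|\delta\|^2\le2K_k$. Take $\xi_k$ independent of all these variables.

The vector $G'=-aG+\sqrt{1-a^2}\,\xi_k$ is standard normal and independent of $(V_k,\widetilde V)$. Moreover,
$$
V_{k+1}=Q(\theta(V_k),G'-a\delta),\qquad V_{k-1}=Q(\theta(V_k),G+\delta).
$$
Applying (9) to each of these gives
$$
t_+M_{k+1}(s_+)\le t_+D(\widetilde V)+\tfrac12\mathbb E\|\Delta\|^2-a\,\mathbb E\langle\Delta,\delta\rangle+\frac{2a^2t_+K_k}{s_+},
$$
$$
t_-M_{k-1}(s_-)\le t_-D(\widetilde V)+\tfrac12\mathbb E\|\Delta\|^2+\mathbb E\langle\Delta,\delta\rangle+\frac{2t_-K_k}{s_-}.
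$$
Add $a$ times the second inequality to the first. The inner products cancel. Apart from the terms in $K_k$, the right side is at most
$$
(t_++at_-)\Big(D(\widetilde V)+\frac{\mathbb E\|V_k-\widetilde V\|^2}{2\bar s}\Big).
$$
Minimizing over $\widetilde V$ completes the proof. ∎

### B.5 Proofs of Theorem 4.1 and Corollary 4.2

Assume $H_0<\infty$. Since $a_0=0$, we have $J_1=H_0$. For $0\le k\le T-1$, set
$$
t_k=\frac{(T+1-k)(T+2-k)}3,\qquad s_k=t_k-1,\qquad u_k=M_k(s_k).
$$
Then $t_k\ge2$ and $s_{T-1}=1$. The schedule (5) is $a_k=t_{k+1}/t_{k-1}$ for $1\le k\le T-2$.

**Interior updates.** Fix $1\le k\le T-2$, and put $r=T+1-k$ and $v=r(r+1)$. Apply Lemma A.5 with $s_\pm=s_{k\pm1}$. Here $a_kt_{k-1}=t_{k+1}$, and
$$
\bar s=\frac2{t_{k+1}^{-1}+t_{k-1}^{-1}}=\frac{v(v-2)}{3(v+1)}\ge\frac{v-3}3=s_k.
$$
Dividing by $t_{k+1}$ and using that $M_k$ is nonincreasing gives
$$
u_{k+1}-2u_k+u_{k-1}\le2K_k\Big(\frac{a_k^2}{s_{k+1}}+\frac1{s_{k-1}}\Big)\le\frac{4K_k}{s_{k-1}}=\frac{12K_k}{r^2+3r-1}.
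$$
The second inequality holds because $t^2/(t-1)$ is increasing for $t\ge2$.

Next,
$$
a_k^{-2}=\Big(1+\frac2{r-1}\Big)^2\Big(1+\frac2r\Big)^2\ge1+\frac8r,
$$
so $1-a_k^2\ge8/(r+8)$. Also,
$$
\frac{12(r-2)}{r^2+3r-1}\le\frac{16}{r+8},
$$
because this is equivalent to $r^2-6r+44\ge0$. Since $r-2=T-1-k$, we obtain
$$
(T-1-k)(u_{k+1}-2u_k+u_{k-1})\le2(1-a_k^2)K_k. \tag{12}
$$

**Summation.** Summed over $1\le k\le T-2$, the left side of (12) equals $u_{T-1}-u_0-(T-1)(u_1-u_0)$. By Lemma A.2, the right side sums to at most $2(J_1-J_T)\le2(H_0-H_T)$. Thus
$$
u_{T-1}\le u_0+(T-1)(u_1-u_0)+2(H_0-H_T). \tag{13}
$$

**Endpoints.** The first and last updates are Gibbs updates. By (10), $H_T\le M_{T-1}(1)=u_{T-1}$. Since $t_1\le s_0\le t_0$ and $sM_0(s)$ is nondecreasing, (10) also gives
$$
u_1\le M_0(t_1)\le\frac{s_0}{t_1}u_0\le\frac{T+2}Tu_0.
$$
Hence $(T-1)(u_1-u_0)\le2u_0$. Inequality (13) becomes $H_T\le3u_0+2(H_0-H_T)$, that is,
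$$
H_T\le\tfrac23H_0+u_0.
$$
Finally, $s_0\ge T^2/3$, so (7) proves Theorem 4.1.

For Corollary 4.2, first make one Gibbs update from $x_0$. By (10) and (7), the new block has divergence at most $R^2/2$. Then run $\lceil4\log(R^2/(2\varepsilon))\rceil$ cycles of length $\lceil6\sqrt\kappa\rceil$. Since $\log(4/3)>1/4$, the output block has divergence at most $\varepsilon$. One last Gibbs update gives a pair with that same divergence. ∎

### B.6 Proof of Theorem 4.3

Write $a=1-\gamma$. By Lemma A.2, $J_k$ is nonincreasing and
$$
\sum_{k\ge1}K_k\le J_1/\gamma. \tag{14}
$$
Lemma A.5 with $s_+=s_-=s$ gives
$$
M_{k+1}(s)+aM_{k-1}(s)\le(1+a)\Big(M_k(s+1)+\frac{2K_k}s\Big). \tag{15}
$$

Fix $N\ge1$, and let $g(s)=\sum_{k=1}^NM_k(s)$ and $S=\sum_{k=1}^NJ_k$. Summed over $1\le k\le N$, the left side of (15) is
$$
(1+a)g(s)-[M_1(s)-aM_0(s)]-[aM_N(s)-M_{N+1}(s)].
$$
Put $b_s=J_1((s+1)^{-1/2}+2/s)$. By Lemma A.4(b) and (7), the first bracket is at most $\gamma J_1+b_s$, and the second is at most $b_s$. Using (14) and $\gamma\le1$, we obtain
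$$
g(s)\le g(s+1)+J_1\Big(\frac6{\gamma s}+\gamma+\frac2{\sqrt{s+1}}\Big).
$$

Sum this over $s=\frac12,\frac32,\ldots,n-\frac12$. On this range, $\sum1/s\le2+\log n$ and $\sum(s+1)^{-1/2}\le2\sqrt n$. By (7), $g(n+\frac12)\le\kappa S/n\le S/2$. Therefore
$$
g(\tfrac12)\le\frac S2+J_1\Big(\frac{6(2+\log n)}\gamma+\gamma n+4\sqrt n\Big). \tag{16}
$$

Now apply Lemma A.4(c) to $(V_{k+1},V_k)$. Its conditional divergence is $J_{k+1}-H_k\le K_k$, so
$$
J_{k+1}=H_{k+1}+K_{k+1}\le M_k(\tfrac12)+2K_k+K_{k+1}.
$$
With (14), this gives $S\le g(\frac12)+4J_1/\gamma$. Combining it with (16) and $4\sqrt n\le2\gamma n+2/\gamma$ yields $S\le\tau J_1$.

Since $NJ_N\le S$, choosing $N=\lfloor2\tau\rfloor+1$ shows that $\lfloor2\tau\rfloor$ updates halve the divergence. The initial law and the order of the two blocks were arbitrary, so this conclusion can be iterated. ∎

### B.7 Proof of Theorem 4.4

**Upper bounds.** For Gibbs updates, (10) and (7) give
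$$
J_{n+1}=H_n\le M_0(n)\le\kappa H_0/n.
$$
Here $H_0$ is at most the initial joint divergence. Thus $T_{\rm Gibbs}\le\lceil2\kappa\rceil+1\le4\kappa$.

For overrelaxation, three cycles and one Gibbs update suffice, because $(3/4)^3<1/2$. Their total length is $3\lceil6\sqrt\kappa\rceil+1\le22\sqrt\kappa$.

**Lower bounds.** For a joint law $\rho$, write $D(\rho)=\mathrm{KL}(\rho\|\mu)$. Let $\rho'$ be its image under a block update. Let $\bar\rho$ be its image under the Gibbs update that fixes the same block. Lemma A.4(a) and $\partial_zQ\le1$ give
$$
W_2^2(\rho,\bar\rho)\le2\big(D(\rho)-D(\bar\rho)\big). \tag{17}
$$
That Gibbs update also maps $\rho'$ to $\bar\rho$, and $D(\rho')\le D(\rho)$ by data processing. Therefore $W_2(\rho,\rho')\le2\sqrt{2D(\rho)}$.

Repeat a halving sequence of length $T$, starting from any $\rho$ with $D(\rho)<\infty$. The resulting laws converge to $\mu$ in total variation. The triangle inequality and lower semicontinuity of $W_2$ give
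$$
W_2(\rho,\mu)\le2T\sqrt{2D(\rho)}\sum_{j\ge0}2^{-j/2}\le7T\sqrt{2D(\rho)}.
$$
Any law of one block extends, by a Gibbs draw, to a joint law with the same divergence. Hence (3) holds with constant $49T^2$, which proves $\kappa\le49T_{\rm opt}^2$.

For Gibbs updates, $\rho'=\bar\rho$ and the right sides of (17) telescope. By Cauchy–Schwarz, repetition $j$ moves the law by at most $\sqrt{2T\,2^{-j}D(\rho)}$. The same argument gives
$$
\kappa\le(2+\sqrt2)^2\,T_{\rm Gibbs}\le12\,T_{\rm Gibbs}.\qquad∎
$$

### B.8 Proofs of (4) and Corollaries 5.1–5.3

*Bound (4).* The negative log-density of the $x$-marginal is $\sum_i\Phi_i(x_i)$ minus the log-partition function of $\nu_{B^\top x}$, up to a constant. By the variance bound in Appendix B.1, the subtracted term has Hessian at most $BB^\top$. The marginal is therefore $(1-\|B\|^2)$-strongly log-concave. The same holds for $y$, and (F3) applies. ∎

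*Corollary 5.1.* Put $P=\Sigma^{-1}+X^\top X$ and $y=P^{1/2}\beta$. The posterior takes the form (1) with $B=XP^{-1/2}$. With $C=X\Sigma X^\top$, the Woodbury identity gives $BB^\top=C(I+C)^{-1}$. Hence $\|B\|^2=\lambda/(1+\lambda)$, and (4) gives $\kappa\le1+\lambda$. Apply Theorem 4.1. ∎

*Corollary 5.2.* Translate $x_0$ to zero, absorbing linear terms into the $f_i$, and multiply the coordinates by $\sqrt{2L}$. In the new coordinates, $A\preceq I/2$, the strong convexity constant is $m'=m/(2L)$, and the second moment is at most $R'^2=2LR^2$.

For any $B$ with $\|B\|\le1$, take $\Phi_i(u)=u^2/2+f_i(u)$ and $\Psi_j(u)=u^2/2$. The $x$-marginal of (1) is then $\pi$ with $A$ replaced by $I-BB^\top$. Also, $y=B^\top x+G$, where $G$ is standard normal and independent of $x$.

Suppose this $x$-marginal is $c$-strongly log-concave. Then $y$ is a $\sqrt{1+1/c}$-Lipschitz image of the 1-strongly log-concave vector $(\sqrt c\,x,G)$. Any law of $y$ with finite divergence lifts to a law of this vector with the same divergence. Thus (F3) gives $\kappa\le1+1/c$. Part (a) follows from Corollary 4.2.

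For (b), let $h$ be the degree-$q$ Taylor polynomial of $\sqrt{1-u}$ at zero. The nonconstant coefficients of the series are negative, and their absolute values sum to one. On $[0,1/2]$ we therefore have
$$
\sqrt{1-u}\le h(u)\le\min\{1,\ \sqrt{1-u}+u^{q+1}\}.
$$
Take $B=h(A)$, so that each update uses $q$ products with $A$. Then $\|B\|\le1$ and $\|I-B^2-A\|\le2^{-q}$.

Choose $q=O(\Lambda)$ such that $2^{-q}\le m'/2$ and $4^{-q}R'^2/m'\le\varepsilon^2/2$. The resulting marginal $\widetilde\pi$ is $m'/2$-strongly log-concave. By (F3),
$$
\mathrm{KL}(\pi\|\widetilde\pi)\le\frac{4^{-q}R'^2}{m'}\le\frac{\varepsilon^2}2,\qquad W_2^2(\pi,\widetilde\pi)\le\frac{4\cdot4^{-q}R'^2}{m'^2}\le R'^2.
$$
In particular, $\widetilde\pi$ has second moment at most $4R'^2$. By Corollary 4.2, $O(\sqrt{L/m}\,\Lambda)$ updates reach divergence $\varepsilon^2/2$ from $\widetilde\pi$. Two applications of Pinsker's inequality give total variation distance at most $\varepsilon$ from $\pi$. ∎

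*Corollary 5.3.* Multiply the field by $\sqrt{2p}$ and split the sites by parity. This gives (1), where $B$ is the even-to-odd adjacency matrix divided by $2p$. Its norm is $\cos(\pi/(N+1))$. By (4),
$$
\kappa\le\frac1{\sin^2(\pi/(N+1))}\le\frac{(N+1)^2}4.
$$
Theorem 4.1 applies with $T=3(N+1)$. ∎
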